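# The Minimax Regret of Contextual Repeated Second-price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder in repeated second-price auctions learns what an item is worth only by winning it, and items of low value are rarely won. We study this problem when the expected value is an unknown linear function of a $d$-dimensional context, with no distributional assumption on the contexts. We give a parameter-free algorithm with regret $O(d\log T)$ whenever the highest competing bid has a density bounded above and below, even if this density changes at every auction. For a price distribution $F$ with a continuous density $f$ and $f(0)>0$, we find the exact asymptotic minimax regret, $\frac d2\sup_v\frac{f(v)v(1-v)}{F(v)}\log T$. For contexts fixed in advance, we then determine the minimax regret of *every* price distribution, up to logarithmic factors and an additive term of order $d$. One algorithm attains it without knowing the distribution. Finally, contexts that react to the past can change the exponent of the dimension. Against $k$ independent uniform opponents and over long horizons, the minimax regret is $d$ for fixed contexts and $d^{\max\{1,\,2k/(k+2)\}}$ for adaptive ones, up to logarithmic factors.

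## 1 Introduction

This paper asks how much a bidder must lose in order to learn her own values in repeated second-price auctions. A bidder who knows the expected value of an item should simply bid it. In online advertising, that value is a click or conversion probability. It depends on features of the user and of the page, it is often tiny, and it can be measured only on impressions that were bought. Low values therefore look like the difficult case: accurate bids seldom win, and an underestimate shuts off the data that would correct it. We show that for regular price distributions this difficulty is exactly offset by the small variance of low values, and we quantify what happens for other distributions.

### 1.1 Model

At each round $t=1,\dots,T$, the environment selects a context $x_t\in\mathbb R^d$, a distribution function $F_t$ on $[0,1]$, and a distribution $\nu_t$ on $[0,1]$ with mean
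$$v_t=\langle\theta,x_t\rangle .$$
The vector $\theta$ is fixed and unknown. The bidder sees $x_t$ and bids $B_t\in[0,1]$. The highest competing bid $M_t\sim F_t$, which we call the price, and the value $V_t\sim\nu_t$ are then drawn independently. If $M_t\le B_t$, the bidder wins, pays $M_t$, and collects $V_t$. Otherwise $V_t$ stays hidden. Taking $d=1$, $x_t=1$ and fixed distributions gives the model of Achddou et al. (2021).

### 1.2 Related Works

Weed et al. (2016) introduced the problem without contexts and analyzed an optimistic bidder. Achddou et al. (2021) exposed the role of the winning probability $F(v)$. For densities bounded above and below, they proved that a bidder based on Kullback–Leibler confidence bounds has worst-case regret $O(\log^2T)$. They also gave a lower bound of order $v(1-v)\log T/F(v)$ for optimistic strategies. The problem is a relative of the one-armed bandit of Woodroofe (1979). There, Goldenshluger and Zeevi (2009) obtained the order $\log T$ for Gaussian rewards, when the optimal policy samples with probability bounded away from zero.

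With linear contexts, Flajolet and Jaillet (2017) proved a bound $\tilde O(d\sqrt T)$ without regularity assumptions, and also handled a budget. Wen et al. (2026) obtained $\tilde\Theta(\sqrt{dT})$ when the value is a treatment effect.

Logarithmic rates are known for linear contextual bandits under a margin condition, with i.i.d. contexts and a well-conditioned covariance (Goldenshluger and Zeevi, 2013; Bastani et al., 2021). Under further conditions and in low dimension, Song and Zhou (2022) reach $O(d\log T)$, and they show that LinUCB can incur $d^2\log^2T$. In contextual brokerage, where the loss is also locally quadratic, the rate is $d\log T$ with full feedback but $\sqrt{dT}$ with partial feedback (Bachoc et al., 2025). Jin (2026) studies how adaptive contexts affect the $\sqrt T$ rates of linear bandits. To our knowledge, no bound of order $d\log T$ was known for censored bidding with arbitrary contexts.

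Several of our tools have a history. The potential of Section 3 comes from online least squares (Vovk, 2001; Azoury and Warmuth, 2001; Hazan et al., 2007). Its use here was suggested by the Bayesian elliptical potential lemma of Hamidi and Bayati (2023), and the shrinkage step resembles the estimator of Krichevsky and Trofimov (1981). Section 4.1 combines the layers of Auer (2002) with weights in the style of Zhou and Gu (2022). Section 4.2 indexes experts by their corrections, as Ben-David et al. (2009) do.

### 1.3 Main Contributions

The table lists the minimax regrets that we establish. Here $\tilde\Theta$ hides powers of $\log T$, and $\Gamma_F$ and $\rho_F$ are explicit functionals of $F$.

| Price distribution | Contexts fixed in advance | Adaptive contexts |
|---|---|---|
| Density bounded above and below | $\Theta(d\log(1+T/d))$ | same |
| Continuous density, $f(0)>0$ | $(1+o(1))\frac d2\Gamma_F\log T$ | same |
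| Any $F$, up to an additive $O(d)$ | $\tilde\Theta(d\,\rho_F(T/d))$ | open in general |
| $k$ uniform opponents, $k$ fixed, $T\ge d^7$ | $\tilde\Theta(d)$ | $\tilde\Theta(d^{\max\{1,2k/(k+2)\}})$ |

Section 3 proves the first two rows with a new, nearly greedy algorithm. Section 4 proves the last two. Complete proofs are in the appendices.

## 2 Model and Assumptions

We assume $\|x_t\|\le1$ and $\|\theta\|^2\le d$. This allows $d$ unrelated items, represented by the basis vectors. Throughout, $T\ge\max(d,3)$ and $n=\lfloor T/d\rfloor$. We write $W_t=\mathbb 1\{M_t\le B_t\}$, and $\Pi_I$ is the projection onto an interval $I$. The letters $c,C$ denote positive universal constants.

The regret compares the bidder with one who bids $v_t$ at every round:
$$R_T=\mathbb E\sum_{t=1}^T\big[(v_t-M_t)_+-(v_t-M_t)W_t\big]=\mathbb E\sum_{t=1}^T r_{F_t}(v_t,B_t),\tag{1}$$
where, for $M\sim F$,
$$r_F(v,b)=\mathbb E\big[|v-M|\,\mathbb 1\{\min(v,b)<M\le\max(v,b)\}\big]=\int_b^v\big(F(m)-F(b)\big)\,dm.\tag{2}$$
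Every summand in (1) lies in $[0,1]$.

An environment is *oblivious* if the sequence $(x_t,F_t,\nu_t)$ is fixed in advance. It is *adaptive* if its choices may depend on $\theta$, on all past bids, prices and values, and on private randomness. We denote the corresponding minimax regrets, over environments with $F_t=F$ for all $t$, by
$$\mathcal R_T^{\rm obl}(F,d)\le\mathcal R_T^{\rm ada}(F,d).$$
In these definitions the bidder may know $F$ and see every price, which strengthens the lower bounds. Our algorithms observe only $x_t$, $W_t$ and $W_tV_t$. When $x_t=0$ they bid $0$ and ignore the round.

**Assumption 1 (Regular prices).** For some $\kappa>0$, and for all $m\in[0,1]$ and $b\in(0,1]$,
$$|F(m)-F(b)|\le\kappa\,\frac{F(b)}{b}\,|m-b|.$$

A density with values in $[\underline\beta,\beta]$ satisfies this with $\kappa=\beta/\underline\beta$. Every concave $F$ satisfies it with $\kappa=1$, because $F(b)/b$ is then nonincreasing. By (2), the assumption implies
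$$r_F(v,b)\le\frac\kappa2\,F(b)\,\frac{(v-b)^2}{b}.\tag{3}$$

## 3 Regular Prices

### 3.1 Specification of the Algorithm

The algorithm, which we call KalmanBID, keeps a vector $\hat\theta$, initially $0$, and a matrix $A$, initially $\mathrm{Id}$. For the current context $x$, let
$$y=\langle\hat\theta,x\rangle,\qquad h=x^\top A^{-1}x .$$
To *move the prediction to $y'$* means to replace $\hat\theta$ by $\hat\theta+(y'-y)A^{-1}x/h$.

A round uses a number $u\in[1,2]$ and a closed interval $I\subseteq[0,1]$ of positive length. By default $u=1$ and $I=[0,1]$; other choices are needed only for Theorem 2(ii).

1. Let $\bar y=\Pi_I(y)$. For $\gamma>0$, define
$$a=\frac{\gamma^2}{1+\gamma},\qquad b(\gamma)=\Pi_I\Big(\frac{\bar y+au/2}{1+a}\Big).$$
2. Solve $\gamma\,b(\gamma)\,(u-b(\gamma))=h$ for $\gamma$, and bid $B=b(\gamma)$.
3. If the auction is won, move the prediction to $(B+\gamma V)/(1+\gamma)$. Then add $wxx^\top$ to $A$, where
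$$w=\frac\gamma h=\frac1{B(u-B)}.$$

As $\gamma$ grows, $b(\gamma)$ moves monotonically from $\bar y$ towards $u/2$. The left side of the equation in step 2 therefore increases continuously from $0$ to $\infty$, and the root is unique. A round costs $O(d^2)$ operations and one scalar root search.

### 3.2 Upper Bound on the Regret

**Theorem 1.** *If every $F_t$ satisfies Assumption 1, then in every adaptive environment KalmanBID has regret*
$$R_T\le\frac\kappa2\Big(\|\theta\|^2+3d\log\big(1+\tfrac{2T}d\big)\Big).$$

The algorithm knows neither $\kappa$ nor $T$. The prices may depend on the context in any way, and the bound does not deteriorate when the values approach zero. Even for $d=1$, it removes a factor $\log T$ from the worst-case bound of Achddou et al. (2021).

**Idea of the proof.** With uniform prices, a small bid $b$ wins with probability $b$, and a value with mean near $b$ has variance at most about $b$. Weighting won auctions by $1/b$ therefore collects as much information as full feedback with unit noise. This reasoning fails when $v\gg b$, since the weights then understate the variance. But the excess variance is at most *linear* in $v-b$, and a linear term can be cancelled by shifting the center of a quadratic potential. Step 1 makes exactly this shift, and it is the only exploration needed.

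**Remark.** The linear structure is essential. Take uniform prices, $T=\ell^3$, and $\ell^2$ contexts, each shown $\ell$ times in a row. Let the value function be either zero or the indicator of one context. If the regret $\frac12\mathbb E\sum B_t^2$ under the zero function is at most $\ell/8$, then Cauchy–Schwarz allows at most $\ell^2/2$ expected wins. Some context is then never won with probability at least $1/2$. Giving it value $1$ causes regret $\Omega(T^{1/3})$. Online regression over this finite class has regret $O(\log T)$, so no generic reduction to regression can yield Theorem 1.

### 3.3 Lower Bound and Exact Worst-case Regret

**Theorem 2.** *(i) If $F$ has a density that is at least $\underline\beta$ on $[\frac14,\frac34]$, then*
$$\mathcal R_T^{\rm obl}(F,d)\ge\frac{3\underline\beta}{32}\,d\log\Big(1+\frac n{30}\Big).$$
*(ii) If $F$ has a continuous density $f$ on $[0,1]$ with $f(0)>0$, then for every $d$,*
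$$\lim_{T\to\infty}\frac{\mathcal R_T^{\rm obl}(F,d)}{\log T}=\lim_{T\to\infty}\frac{\mathcal R_T^{\rm ada}(F,d)}{\log T}=\frac d2\,\Gamma_F,\qquad\text{where }\ \Gamma_F=\sup_{0<v<1}\frac{f(v)\,v(1-v)}{F(v)}.$$
*One algorithm, which depends only on $d$ and $T$, attains this limit for all such $F$.*

If $F$ is also concave, then $\Gamma_F=1$, and the supremum is approached as $v\to0$. All these distributions thus have the same minimax regret, $(1+o(1))\frac d2\log T$.

The factor $\kappa$ in Theorem 1 is necessary as well. A continuous density that is at least $1/2$ and peaks at the point $1/2$ satisfies Assumption 1 with $\kappa=2f(1/2)$, and it has $\Gamma_F\ge\kappa/8$.

**Idea of the proof.** The lower bounds use the van Trees inequality, together with the fact that extra wins must be paid for. For the upper bound, a crude confidence interval routes each round to one of two copies of KalmanBID. The copy that handles poorly known values wins only polylogarithmically often, so it costs $O(\log\log T)$. The other copy always bids close to $v_t$, where $\kappa$ can be replaced by the local constant.

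## 4 General Prices

### 4.1 The Minimax Regret of Every Distribution

Assumption 1 excludes a positive reserve price, and also the maximum of several uniform bids. For an arbitrary $F$ and $0\le\ell<b\le1$, define
$$\psi(\ell,b)=\frac{(b-\ell)^2}{b(1-\ell)},\qquad\rho_F(n)=\sup_{0\le\ell<b\le1}\frac{r_F(\ell,b)}{F(b)\psi(\ell,b)+1/n}.$$
The ratio is the cost per round of bidding $b$ for an item worth $\ell$, multiplied by the time needed to notice the error, capped at $n$.

The algorithm LayerBID uses $J=\lceil\log_2T\rceil$ layers and sets $L=\log(2JT^2)$. Layer $j$ stores some won auctions $i$ with weights $w_i$. From these alone it computes
$$A_j=\frac{\mathrm{Id}}d+\sum_iw_ix_ix_i^\top,\qquad\hat\theta_j=A_j^{-1}\sum_iw_iV_ix_i .$$
At round $t$, start from $I^0=[0,1]$. For $j=1,\dots,J$, let $s^2=x_t^\top A_j^{-1}x_t$ and proceed as follows.

- If $4s\sqrt L>2^{-j}$, stop. Write $I^{j-1}=[\ell,b]$ and bid $b$. If the auction is won, store it in layer $j$ with weight $1/\max\{b(1-\ell),\,s\sqrt L\}$.
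- Otherwise, let $I^j$ consist of the points of $[0,1]$ within $2^{-j}$ of $\Pi_{[0,1]}\langle\hat\theta_j,x_t\rangle$.

If no layer stops the round, bid $\max I^J$ and store nothing.

**Theorem 3.** *For every distribution $F$ on $[0,1]$,*
$$\frac d{128}\big(\rho_F(n)-4\big)\ \le\ \mathcal R_T^{\rm obl}(F,d)\ \le\ 3+C\,d\,\rho_F(n)\log^3T .$$
*The upper bound is attained by LayerBID, which does not know $F$.*

Three examples follow from the definition of $\rho_F$ (see Appendix D.3).

- An atom in $(0,1)$, as created by a reserve price, gives $\tilde\Theta(\sqrt{dT})$.
- A bounded density gives $\tilde O(d^{2/3}T^{1/3})$, which is tight for prices uniform on $[\frac12,1]$.
- The maximum of $k$ independent uniform bids, $F_k(b)=b^k$, gives $\tilde O(kd)$.

### 4.2 The Cost of Adaptive Contexts

For regular prices, adaptivity does not even change the leading constant. It does change the rate once there are three uniform opponents.

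**Theorem 4.** *For every integer $k\ge2$ there is a constant $C_k$ such that*
$$\mathcal R_T^{\rm ada}(F_k,d)\le C_k\,d^{2k/(k+2)}\log^5T .$$
*Conversely, if $d\ge C$, $3\le k\le\log d$ and $T\ge d^7$, then*
$$\mathcal R_T^{\rm ada}(F_k,d)\ge c\,\Big(\frac{d^2}{\log d}\Big)^{k/(k+2)}.$$

Together with Theorems 1 and 2(i), this gives the exponent $\max\{1,2k/(k+2)\}$ for every fixed $k$. For $k=\lfloor\log d\rfloor$ and $T=d^7$, the regret is $\Omega(d^2/\log d)$ with adaptive contexts and $O(d\log^4d)$ with oblivious ones.

**Idea of the proof.** The environment hides one valuable item among many cheap ones. Its context is the bidder's own estimation error, while the other contexts are drawn from the posterior law of that error. The bidder cannot tell them apart without buying. For the upper bound, an error of $\sqrt m$ standard deviations can be corrected only about $d/m$ times. A mixture over all correction sequences detects such errors quickly, and a floor on the bids bounds their cost.

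## 5 Conclusion

For regular prices, censoring leaves the parametric rate $d\log T$ intact, whatever the contexts and however low the values. Its exact cost is captured by $\Gamma_F$. For other prices and oblivious contexts, the functional $\rho_F$ governs the regret, and knowing the price distribution brings little advantage.

Several questions remain open. Theorems 3 and 4 leave logarithmic gaps. The strategy behind Theorem 4 is not computationally efficient, and we have not characterized the adaptive regret of every distribution. Budget constraints are not treated here.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- J. Achddou, O. Cappé and A. Garivier. Efficient algorithms for stochastic repeated second-price auctions. *ALT*, 2021.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
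- K. Azoury and M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- F. Bachoc, T. Cesari and R. Colomboni. A parametric contextual online learning theory of brokerage. *ICML*, 2025.
- H. Bastani, M. Bayati and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.
- A. Flajolet and P. Jaillet. Real-time bidding with side information. *NeurIPS*, 2017.
- R. Gill and B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- A. Goldenshluger and A. Zeevi. Woodroofe's one-armed bandit problem revisited. *Annals of Applied Probability*, 2009.
- A. Goldenshluger and A. Zeevi. A linear response bandit problem. *Stochastic Systems*, 2013.
- N. Hamidi and M. Bayati. The elliptical potential lemma for general distributions with an application to linear Thompson sampling. *Operations Research*, 2023.
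- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- R. Krichevsky and V. Trofimov. The performance of universal encoding. *IEEE Transactions on Information Theory*, 1981.
- Y. Song and M. Zhou. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735, 2022.
- V. Vovk. Competitive on-line statistics. *International Statistical Review*, 2001.
- J. Weed, V. Perchet and P. Rigollet. Online learning in repeated auctions. *COLT*, 2016.
- Y. Wen, Z. Hu, Y. Han, Y. Yao and Z. Zhou. The (marginal) value of a search ad: an online causal framework for repeated second-price auctions. arXiv:2605.01756, 2026.
- M. Woodroofe. A one-armed bandit problem with a concomitant variable. *JASA*, 1979.
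- D. Zhou and Q. Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*, 2022.

# Supplementary Material

**Outline.** Appendix A collects four general lemmas. Appendices B to E prove Theorems 1 to 4, in order.

**Additional Notation.** Let $\mathcal G_t$ be generated by everything determined before $M_t$ and $V_t$ are drawn, including $x_t,F_t,\nu_t$ and $B_t$. Then $\mathbb E[W_t\mid\mathcal G_t]=F_t(B_t)$. Given $\mathcal G_t$ and $M_t$, the value $V_t$ has mean $v_t$ and variance at most $v_t(1-v_t)$. We write $\|z\|_A^2=z^\top Az$ and $\Phi=\|\theta-\hat\theta\|_A^2$. Time indices are dropped within a round.

## A General Lemmas

**Lemma 1.** *We have $(v-y)^2\le h\Phi$. Moving the prediction from $y$ to $y'$ and then adding $wxx^\top$ to $A$, with $w\ge0$, increases $\log\det A$ by $\log(1+wh)$ and changes $\Phi$ by*
$$\Delta\Phi=\frac{(1+wh)(v-y')^2-(v-y)^2}{h}.$$

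*Proof.* Write $\theta-\hat\theta=z+(v-y)A^{-1}x/h$. Then $\langle z,x\rangle=0$, so $\Phi=\|z\|_A^2+(v-y)^2/h$. The move keeps $z$ and replaces $y$ by $y'$. The matrix update then adds $w(v-y')^2$. Finally, $\det(A+wxx^\top)=(1+wh)\det A$. ∎

**Lemma 2.** *If $A$ starts at $\mathrm{Id}$ and receives $N$ updates, each with $wh^{2/3}\le5$, then $\log\det A\le3d\log(1+2N/d)$.*

*Proof.* The map $A\mapsto\operatorname{tr}A^{1/3}$ is concave with gradient $\frac13A^{-2/3}$. Hölder's inequality in an eigenbasis gives $x^\top A^{-2/3}x\le h^{2/3}\|x\|^{2/3}$. Each update therefore raises $\operatorname{tr}A^{1/3}$ by at most $5/3$. By the inequality of arithmetic and geometric means, $\log\det A\le3d\log(\operatorname{tr}A^{1/3}/d)$. ∎

**Lemma 3.** *If $v<b_0$, then $F(b)\le F(b_0)+r_F(v,b)/(b_0-v)$ for every $b$.*

*Proof.* In (2), each price in $(b_0,b]$ contributes at least $b_0-v$. ∎

**Lemma 4.** *Consider $n$ auctions without contexts, with prices drawn from $F$ and Bernoulli values whose common mean is drawn from a prior on $[0,1]$. If every strategy has average regret at least $\mathcal B$, then $\mathcal R_T^{\rm obl}(F,d)\ge d\,\mathcal B$.*

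*Proof.* Draw the coordinates of $\theta$ independently from the prior. Show each basis vector $n$ times in a row, and use zero contexts afterwards. Everything before block $i$ is independent of $\theta_i$, so it acts as internal randomization within that block. ∎

## B Proof of Theorem 1

**Lemma 5.** *In any round of KalmanBID with $v_t\in I$,*
$$\mathbb E[\Phi_{t+1}\mid\mathcal G_t,M_t]+W_tw_t(v_t-B_t)^2\le\Phi_t+W_t\log(1+\gamma_t).$$

*Proof.* Nothing changes after a loss, so suppose the auction is won. Put $e=v-B$. By Lemma 1 and $wh=\gamma$,
$$h\,\mathbb E[\Delta\Phi]=\frac{e^2}{1+\gamma}+a\operatorname{Var}(V)-(v-y)^2 .$$
We use two bounds:
$$\operatorname{Var}(V)\le v(u-v)=B(u-B)+(u-2B)e-e^2,$$
$$(v-y)^2\ge(v-\bar y)^2\ge e^2+2(B-\bar y)e .$$
Let $\tilde b=(\bar y+au/2)/(1+a)$. Since $\frac1{1+\gamma}-a-1=-\gamma$, collecting terms gives
$$h\,\mathbb E[\Delta\Phi]\le-\gamma e^2+aB(u-B)+2(1+a)(\tilde b-B)(v-B).$$
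The last term is nonpositive, because $B=\Pi_I(\tilde b)$ and $v\in I$. The middle term equals $h\gamma/(1+\gamma)$, which is at most $h\log(1+\gamma)$. Divide by $h$. ∎

Summing over rounds and using $\mathbb E[W_t\mid\mathcal G_t]=F_t(B_t)$ gives
$$\mathbb E\sum_tF_t(B_t)\,w_t\,(v_t-B_t)^2\le\|\theta\|^2+\mathbb E\log\det A_{T+1}.\tag{4}$$

Now take $u=1$ and $I=[0,1]$. The product $B(1-B)$ is smallest when $\bar y\in\{0,1\}$, so
$$B(1-B)\ge\frac{(a/2)(1+a/2)}{(1+a)^2}\ge\frac a{4(1+a)}.$$
Hence $w\le4+4/\gamma+4/\gamma^2$. Put $z=wh^{2/3}$. Since $\gamma=zh^{1/3}$ and $h\le1$, we obtain $z\le4+4/z+4/z^2$, which forces $z<5$. Lemma 2 therefore applies.

Finally, (3) and $1/B\le w$ give $r_F(v,B)\le\frac\kappa2F(B)w(v-B)^2$. If at most $N$ auctions are won, (4) yields
$$R_T\le\frac\kappa2\big(\|\theta\|^2+3d\log(1+2N/d)\big).\tag{5}$$
Take $N=T$. ∎

## C Proof of Theorem 2

### C.1 Lower Bounds

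We work in the setting of Lemma 4. Fix $S=[v_0-\delta,v_0+\delta]\subset(0,1)$ with $v_0+2\delta\le1$. Give $v$ the prior density $\delta^{-1}\cos^2(\pi(v-v_0)/(2\delta))$ on $S$, whose Fisher information is $\pi^2/\delta^2$. Let $\sigma^2=\min_Sv(1-v)$, let $\underline f$ be a lower bound of the price density on $S$, and let $N_t=\sum_{s\le t}W_s$.

The van Trees inequality (Gill and Levit, 1995) states that, in a smooth model with Fisher information $\mathcal I(v)$, every estimator has average squared error at least $1/(\pi^2/\delta^2+\mathbb E\,\mathcal I(v))$ under this prior. Here the likelihood of the first $t-1$ rounds is a polynomial in $v$. Its score is the martingale $\sum_{s<t}W_s(V_s-v)/(v(1-v))$, so $\mathcal I(v)=\mathbb E_vN_{t-1}/(v(1-v))$.

By (2), $r_F(v,b)\ge r_F(v,\Pi_Sb)\ge\frac12\underline f\,(v-\Pi_Sb)^2$ for $v\in S$. The average regret $\mathcal B$ of any strategy therefore satisfies
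$$\mathcal B\ge\frac{\underline f}2\sum_{t=1}^n\frac{\sigma^2}{\sigma^2\pi^2/\delta^2+\mathbb EN_{t-1}}.\tag{6}$$

For (i), take $v_0=\frac12$ and $\delta=\frac14$, so that $\sigma^2=\frac3{16}$ and $\sigma^2\pi^2/\delta^2<30$. Use $N_{t-1}\le t-1$, compare the sum with an integral, and apply Lemma 4.

For (ii), let $q=F(v_0+2\delta)$. Lemma 3 gives $\mathbb EN_{t-1}\le(t-1)q+\mathcal B/\delta$. Since $\sigma^2\pi^2<3$, (6) becomes
$$\mathcal B\ge\frac{\underline f\sigma^2}{2q}\log\Big(1+\frac{nq\delta^2}{3+\delta\mathcal B}\Big).$$
Either $\mathcal B\ge\log^2n$, or the logarithm is $(1-o(1))\log n$. Take $\underline f=\min_Sf$ and apply Lemma 4. Then let $\delta\to0$ and take the supremum over $v_0$. This gives $\liminf\mathcal R_T^{\rm obl}/\log T\ge d\,\Gamma_F/2$.

### C.2 Upper Bound

Let $\beta=\max f$ and $\underline\beta=\inf_{b>0}F(b)/b$, which is positive. Then Assumption 1 holds with $\kappa=\beta/\underline\beta$. Set $\varepsilon=1/\log T$, and define
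$$G_t=\mathrm{Id}+\sum_{s<t}W_sx_sx_s^\top,\qquad\tilde\theta_t=G_t^{-1}\sum_{s<t}W_sV_sx_s .$$
The noise is conditionally $\frac12$-sub-Gaussian. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-1/T$, for all $t\le T$,
$$\|\tilde\theta_t-\theta\|_{G_t}\le\|\theta\|+\tfrac12\sqrt{\log\det G_t+2\log T}\le\varrho:=\sqrt d+\tfrac12\sqrt{(d+2)\log(1+T)}.$$

Call round $t$ *fine* if $\varrho\|x_t\|_{G_t^{-1}}\le\varepsilon$, and *coarse* otherwise. The algorithm runs two separate copies of KalmanBID. The default version plays the coarse rounds. The second copy plays the fine rounds, with $u=1+\varepsilon$ and with $I_t$ equal to the set of points of $[0,1]$ within $\varepsilon$ of $\Pi_{[0,1]}\langle\tilde\theta_t,x_t\rangle$.

*Coarse rounds.* Each coarse win multiplies $\det G_t$ by more than $1+\varepsilon^2/\varrho^2$, while $\det G_{T+1}\le(1+T)^d$. For fixed $d$ there are thus $O(\log^4T)$ coarse wins, deterministically. By (5), the coarse rounds cost $O(\log\log T)$.

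*Fine rounds.* Let $\tau$ be the first fine round with $v_t\notin I_t$. Since $\mathbb P(\tau\le T)\le1/T$, the rounds from $\tau$ on cost at most $1$. In a fine round before $\tau$ we have $|v-B|\le2\varepsilon$. If $\omega$ is the modulus of continuity of $f$ at $2\varepsilon$, then
$$r_F(v,B)\le\frac{f(B)+\omega}2(v-B)^2\le\frac12\Big(\Gamma_F+\frac{\beta\varepsilon+2\omega}{\underline\beta}\Big)F(B)\,w\,(v-B)^2 .$$
The event $\{t<\tau\}$ belongs to $\mathcal G_t$, so (4) holds for these rounds and the matrix of the second copy.

Moreover, $\mathbb E[W_tw_t\mid\mathcal G_t]=F(B_t)/(B_t(u-B_t))\le\beta/\varepsilon$. Hence $\mathbb E\operatorname{tr}A_{T+1}\le d+\beta T\log T$, and Jensen's inequality gives
$$\mathbb E\log\det A_{T+1}\le d\log(1+\beta T\log T).$$
The total regret is at most $(d\,\Gamma_F/2+o(1))\log T$, uniformly over adaptive environments. ∎

## D Proof of Theorem 3

### D.1 Upper Bound

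*The intervals are valid.* For each $t$, draw independent copies $V_t^1,\dots,V_t^{J+1}$ from $\nu_t$. Let $V_t=V_t^j$ if round $t$ stops at layer $j$, and $V_t=V_t^{J+1}$ if it never stops. This does not change the law of the process.

Let $\mathcal H_j$ be generated by all prices and by all $V_t^i$ with $i<j$. A round that stops at layer $j$ bids according to $I^{j-1}$, and the decision to stop there does not use the values stored in layer $j$. By induction on $j$ and $t$, the following are therefore $\mathcal H_j$-measurable: which rounds reach layer $j$, their intervals $I^{j-1}$, and the indices and weights stored in layer $j$ at every time.

Let $\mathcal E_j$ be the event that every interval $I^j$ that is computed contains the corresponding $v_t$. Then $\mathcal E_{j-1}\in\mathcal H_j$. Condition on $\mathcal H_j$, assume $\mathcal E_{j-1}$, and consider a round $t$ that reaches layer $j$. We have
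$$\langle\hat\theta_j-\theta,x_t\rangle=\sum_i\alpha_i(V_i^j-v_i)-\tfrac1dx_t^\top A_j^{-1}\theta,\qquad\alpha_i=w_ix_t^\top A_j^{-1}x_i .$$
The summands are independent and centered. We bound the three relevant quantities.

- The last term is at most $s$ in absolute value, since $A_j\succeq\mathrm{Id}/d$ and $\|\theta\|^2\le d$.
- Each $|\alpha_i|$ is at most $s/\sqrt L$, by Cauchy–Schwarz, the choice of $w_i$, and the fact that $A_j$ only grows.
- The total variance is at most $\sum_iw_i(x_t^\top A_j^{-1}x_i)^2\le s^2$, because $w_iv_i(1-v_i)\le1$ on $\mathcal E_{j-1}$.

By Bernstein's inequality, the error is at most $s+(\sqrt2+\frac23)s\sqrt L\le4s\sqrt L$, except with probability $2e^{-L}$. A union bound over rounds and layers shows that all the $\mathcal E_j$ hold with probability at least $1-1/T$.

*Each win makes progress.* Suppose a round stops at layer $j$ with $I^{j-1}=[\ell,b]$, and let $\Delta=b-\ell$. Then $2^{1-j}\le\Delta\le2^{2-j}$, so $s\sqrt L>\Delta/16$. Also $b(1-\ell)\ge\Delta$, which gives $\psi(\ell,b)\le\Delta$ and $w\le T$. Therefore
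$$ws^2=\min\Big\{\frac{s^2}{b(1-\ell)},\frac s{\sqrt L}\Big\}\ge\frac{\psi(\ell,b)}{256L}.$$
A win thus raises $\log\det A_j$ by at least $\psi(\ell,b)/(512L)$. The total rise in one layer is at most $d\log(1+T^2)$. Summing over the rounds that stop,
$$\sum_tW_t\,\psi(\ell_t,B_t)\le512\,JLd\log(1+T^2).$$

*Conclusion.* Invalid intervals cost at most $1$ in expectation. With valid intervals, the rounds that never stop cost at most $T2^{1-J}\le2$ in total. Every other round satisfies
$$r_F(v_t,B_t)\le r_F(\ell_t,B_t)\le\rho_F(n)\big(F(B_t)\psi(\ell_t,B_t)+1/n\big).$$
Sum over $t$, take expectations, and use $T/n\le2d$.

### D.2 Lower Bound

We may assume $\rho_F(n)>4$. Fix $\ell<b$ whose ratio in the definition of $\rho_F(n)$ exceeds $4$. Write $\Delta=b-\ell$, $q=F(b)$, $r_0=r_F(\ell,b)$ and $\psi=\psi(\ell,b)$. Note that $r_0\le q\Delta$.

If $\Delta>(1-\ell)/4$, then $\psi>\Delta/4$ and the ratio would be below $4$. So $\Delta\le(1-\ell)/4$, and $v'=\ell+2\Delta$ satisfies $1-v'\ge(1-\ell)/2$. The Bernoulli divergence then obeys
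$$\mathrm{kl}(\ell,v')\le\frac{4\Delta^2}{v'(1-v')}\le8\psi .$$
Every bid $b'$ satisfies $r_F(\ell,b')+r_F(v',b')\ge r_0$. Indeed, a price $m\in(\ell,b]$ either is won and costs $m-\ell$ under $\ell$, or is lost and costs $v'-m\ge m-\ell$ under $v'$.

Let $R(\ell)$ and $R(v')$ be the regrets of a strategy over $n$ rounds with Bernoulli values, and let $K=1/(32q\psi)$. Suppose $R(\ell)\le r_0K$. For $t\le\min(n,\lceil K\rceil)$, Lemma 3 gives
$$\mathbb E_\ell N_{t-1}\le qK+R(\ell)/\Delta\le2qK .$$
By the chain rule, the two laws of the history before round $t$ have divergence at most $16qK\psi=\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. Each such round therefore adds at least $r_0/2$ to $R(\ell)+R(v')$. Whether or not $R(\ell)\le r_0K$, we conclude that
$$R(\ell)+R(v')\ge\frac{r_0}2\min(n,K)\ge\frac1{64}\cdot\frac{r_0}{q\psi+1/n}.$$
Apply Lemma 4 with the uniform prior on $\{\ell,v'\}$, and take the supremum over $\ell<b$. ∎

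### D.3 The Examples

With $\Delta=b-\ell$ and $p=F(b)-F(\ell)$, the ratio defining $\rho_F(n)$ is at most $p\Delta/(p\Delta^2+1/n)\le\sqrt n/2$. An atom at $b\in(0,1)$ attains this order with $\Delta=n^{-1/2}$.

If the density is at most $\beta$, the ratio is at most $\min(1/\Delta,\,n\beta\Delta^2)\le(\beta n)^{1/3}$. For prices uniform on $[\frac12,1]$, this order is attained with $\ell=\frac12$ and $\Delta=n^{-1/3}$.

Finally, $r_{F_k}(\ell,b)\le\frac k2b^{k-1}\Delta^2$, so $\rho_{F_k}(n)\le k/2$.

## E Proof of Theorem 4

### E.1 The Strategy

Set
$$D=d+6d\log(1+2T/d),\qquad H=1100\,D\log T,\qquad\lambda=H^{(k-2)/(2k+4)} .$$
Then $\lambda\ge1$, $H\ge2D$, $\sqrt H\ge80\log T$ and $H\le Cd\log^2T$.

The strategy keeps one matrix $A$, initially $\mathrm{Id}$, and many vectors, all initially $0$. In each round let $s=\sqrt h$, $w=1/B$ and $\gamma=ws^2$. After a win, every vector moves its own prediction $y$ to $(y+\gamma V)/(1+\gamma)$, and $wxx^\top$ is added to $A$. One vector, the *base*, does nothing else.

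The other vectors are *experts*. They are organized in levels $m\in\{1,4,16,\dots\}$ with $m\le H$. Each level starts with one expert and carries a probability distribution $\pi$ on its experts. With $K=\sqrt m\,s$, level $m$ acts as follows in each round.

1. Each expert splits into one child for each $j\in\mathbb Z$. The child moves its prediction by $jK$ and inherits the fraction $\frac{T-1}{T+1}T^{-|j|}$ of the weight.
2. An expert $i$ with prediction $y_i$ reports $g_i=\Pi_{[0,1]}(y_i)+K$. Let $p_m$ be a median of the reports under $\pi$, and put $q_m=p_m/8-2K$.
3. After a win, $\pi(i)$ is multiplied by $1+\sum_{i'}\pi(i')\epsilon_{ii'}$. Here $\epsilon_{ii'}=-\epsilon_{i'i}=(V-g_i/2)/16$ if $g_i\ge8g_{i'}$, and $\epsilon_{ii'}=0$ if neither report is at least eight times the other.

If $g_i\ge8g_{i'}$, then $K\le g_i/8$ and so $g_i\le8/7$. Hence $|\epsilon_{ii'}|\le1/16$, and antisymmetry keeps $\pi$ a probability distribution.

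From now on $y$ denotes the base prediction. The bid is
$$B=\min\Big\{1,\ \max\big\{y,\ \lambda s,\ \max_mq_m\big\}\Big\}.$$

### E.2 Upper Bound

*The base.* Put $e=v-y$, $\xi=V-v$ and $Z=w(s^2+e^2)$. Since $B\ge s$, we have $ws\le1$ and $\gamma\le s\le1$. Since $v\le B+|e|$,
$$\gamma v\le s^2+s|e|\le\tfrac32s^2+\tfrac12e^2.\tag{7}$$
By Lemma 1, a win changes the potential of the base by
$$\Delta\Phi=\frac w{1+\gamma}\big(\gamma\xi^2-2e\xi-e^2\big).\tag{8}$$
By (7) and $\mathbb E\xi^2\le v$, its mean is at most $2\log(1+\gamma)-Z/4$. Lemma 2 applies because $wh^{2/3}\le1$. Therefore
$$\mathbb E\sum_tW_tZ_t\le4D.\tag{9}$$

Let $\tau$ be the first round that starts with $\Phi>H$. Before $\tau$, Lemma 1 gives $|e|\le\sqrt Hs$, so $w|e|\le\sqrt H$ and $wv\le2\sqrt H$. The centered increment $X=\Delta\Phi-\mathbb E\Delta\Phi$ then satisfies
$$|X|\le3\sqrt H,\qquad\mathbb EX^2\le w^2(\gamma+2|e|)^2v\le10\sqrt H\,Z .$$
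For $\eta=1/(40\sqrt H)$, we get $\mathbb E\exp(\eta X)\le1+\eta^2\mathbb EX^2\le\exp(\eta Z/4)$. Thus $\exp(\eta(\Phi-2\log\det A))$, stopped at $\tau$, is a supermartingale. It follows that
$$\mathbb P(\tau\le T)\le\exp(-\eta(H-D))\le1/T .$$

*One level.* Follow the line of experts that always chooses $j$ to be its current error $v-y_i$ divided by $K$, rounded towards zero. Denote this line by $*$. Its report satisfies $v\le g_*\le v+2K$.

By Lemma 1, each split lowers the potential of $*$ by at least $m|j|$. By (7) and the analogue of (8), each win raises it by at most $w\gamma v\le\frac32Z$ in expectation. So (9) gives $m\,\mathbb E\sum_t|j_t|\le7D$. The splits therefore lower $\log\pi(*)$ by at most $7D\log T/m+4\le CH/m$ in expectation.

Now consider an expert $i$ such that one of $g_i,g_*$ is at least eight times the other, and let $g$ be the larger. If $g=g_*$, then $\frac34g\le v\le g$. If $g=g_i$, then $v\le g/8$. In both cases $\mathbb E\epsilon_{*i}\ge g/64$ and
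$$\mathbb E\epsilon_{*i}^2\le\frac{v+g^2/4}{256}\le\frac g{128}.$$
By concavity and $\log(1+\epsilon)\ge\epsilon-\epsilon^2$, each such expert adds at least $\pi(i)g/128$ to the expected gain of $\log\pi(*)$ in step 3.

If $v\ge8p_m$, this applies to all experts at or below the median, and the gain is at least $v/256$. If $q_m>v$, then $p_m>8g_*$. It then applies to all experts at or above the median, and the gain is at least $q_m/256$. These two cases are exclusive. Since $\log\pi(*)$ starts at $0$ and is never positive,
$$\mathbb E\sum_tW_t\Big[v_t\mathbb 1\{v_t\ge8p_{m,t}\}+q_{m,t}\mathbb 1\{q_{m,t}>v_t\}\Big]\le\frac{CH}m.\tag{10}$$

*The regret.* For a round before $\tau$, we bound $r_{F_k}(v,B)/F_k(B)$ in three cases.

- **$B>v$.** The ratio is at most $kw(B-v)^2$. One of $B\le y$, $B\le\lambda s$ or $B\le q_m$ for some $m$ holds. So the ratio is at most $k\lambda^2Z+k\sum_mq_m\mathbb 1\{q_m>v\}$.
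- **$B<v\le256B$.** Here $y\le B$, so $v-B\le e$. The ratio is at most $k\,256^{k-1}Z$.
- **$v>256B$.** Let $m$ be the largest power of $4$ with $256\sqrt m\,s\le v$. Then $m\ge1$ because $B\ge s$, and $m\le H$ because $v/2\le e\le\sqrt Hs$. Also $8p_m=64q_m+128\sqrt m\,s\le64B+v/2\le v$. Since $B\ge\lambda s$, the ratio is at most
$$v\,(v/B)^k\le(512\sqrt m/\lambda)^k\,v\,\mathbb 1\{v\ge8p_m\}.$$

Combining these cases with (9) and (10), and letting $C_k$ change from one expression to the next,
$$R_T\le1+C_k\Big(\lambda^2H+\lambda^{-k}H\sum_mm^{k/2-1}\Big)\le C_kH^{2k/(k+2)}\log H\le C_kd^{2k/(k+2)}\log^5T .$$

### E.3 Lower Bound

Let $d'=d-1$ and $\Lambda=d^2/\log d$, and set
$$v_0=\frac{\Lambda^{-1/(k+2)}}{32},\quad\sigma^2=\frac{v_0^2}{64\log d},\quad G=d'^2\sigma^2,\quad N=\Big\lfloor\frac G{4v_0}\Big\rfloor,\quad\ell=\Big\lfloor\frac{(2v_0)^{-k}}{10}\Big\rfloor .$$
All estimates below hold for large $d$, uniformly in $3\le k\le\log d$. We have $N\le d^2$, $N\ell\le d^7$, $v_0^2d'\ge cd^{1/5}$, and
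$$\min\{Nv_0,\ \ell\,16^{-k}\}\ge c\,\Lambda^{k/(k+2)}.\tag{11}$$
We use $N$ blocks of $\ell$ rounds, followed by zero contexts.

*Idealized games.* We first ignore the constraints on norms and values, extending the strategy arbitrarily to illegal inputs. Draw $\vartheta\sim\mathcal N(0,\mathrm{Id}/d')$ in $\mathbb R^{d'}$, and put $\theta=2(1,\vartheta)$.

At the start of block $i$, let $\mathcal N(\mu_i,\Sigma_i)$ be the law of $\vartheta$ given the bidder's history. Draw $z_i\sim\mathcal N(0,\Sigma_i)$, conditionally independent of $\vartheta$. Throughout the block, use the context
$$x=\tfrac12\big(v_0-\tfrac14\langle z_i,\mu_i\rangle,\ \tfrac14z_i\big),\qquad\text{so that}\qquad v=v_0+\tfrac14\langle z_i,\vartheta-\mu_i\rangle .$$
With probability $2v_0$ the value is $(v+\zeta)/(2v_0)$, for a fresh $\zeta\sim\mathcal N(0,\sigma^2)$. Otherwise it is $0$.

Only nonzero observed values carry information about $\vartheta$, and each is a Gaussian linear measurement. The posterior is therefore indeed Gaussian, and each such value in block $i$ adds $z_iz_i^\top/(16\sigma^2)$ to its inverse covariance. Call this game $Q_0$.

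The game $Q_i$ agrees with $Q_0$ before block $i$. In block $i$ it *plants* $z_i=\vartheta-\mu_i$ and uses Bernoulli values with mean $\Pi_{[0,1]}(v)$. All later contexts are zero. Given the history, $z_i$ has law $\mathcal N(0,\Sigma_i)$ in both games. So the bidder's observations have the same law under $Q_0$ and $Q_i$ until she first sees a value in block $i$.

*Legal environments.* Obtain $P_0,\dots,P_N$ from these games by computing $\mu_i,\Sigma_i$ with the same formulas and making two changes. First, replace $\zeta$ by $\zeta\,\mathbb 1\{|\zeta|\le v_0/2\}$, which is still centered. Second, switch permanently to zero contexts if, at the start of a block, one of the following conditions fails:
$$\|z_i\|^2\le2,\qquad\|\vartheta-\mu_i\|^2\le2,\qquad|v-v_0|\le v_0/2\ \text{ unless the block is planted}.$$
If $\|\vartheta\|^2>2$, this happens at once because $\mu_1=0$, and we also replace $\theta$ by $0$.

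While the conditions hold, $\|\theta\|^2\le12$, $\|\mu_i\|\le2\sqrt2$ and $\|x\|\le1$, and the values lie in $[0,1]$ with mean $v$. Each $P_i$ is therefore a mixture of legal adaptive environments.

In the idealized games $\Sigma_i\preceq\mathrm{Id}/d'$. Gaussian tail bounds show that a given block violates a condition with probability at most $2e^{-cd}+2e^{-v_0^2d'}$. A given noise variable is truncated with probability at most $2d^{-8}$. Hence $P_i$ and $Q_i$ can be coupled so that, with probability $1-o(1)$, no change is triggered and they coincide.

*The dilemma.* If the regret under $P_0$ exceeds $Nv_0/20$, we are done by (11). Suppose it does not. Under $P_0$ we always have $v\le3v_0/2$. Lemma 3 with $b_0=2v_0$ then bounds the expected number of wins in the blocks by
$$N\ell(2v_0)^k+N/10\le N/5 .$$
Some block $i$ thus contains a win with probability at most $1/5$. The expected number of nonzero observed values is at most $2v_0N/5\le G/10$, so this number exceeds $G$ with probability at most $1/10$. Both probability bounds hold under $Q_0$ up to $o(1)$.

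Suppose that at most $G$ nonzero values precede block $i$, and that all earlier $z_j$ have $\|z_j\|^2\le2$. Then
$$\operatorname{tr}\Sigma_i^{-1}\le d'^2+\frac G{8\sigma^2}=\frac98d'^2,\qquad\text{so}\qquad\operatorname{tr}\Sigma_i\ge\frac{d'^2}{\operatorname{tr}\Sigma_i^{-1}}\ge\frac89 .$$
The conditional variance of $\|z_i\|^2$ is $2\operatorname{tr}\Sigma_i^2\le2/d'$. By Chebyshev's inequality, $\|z_i\|^2\ge\frac12$ with conditional probability $1-o(1)$.

Let $\mathcal A$ be the event that block $i$ contains no win, that $\|z_i\|^2\ge\frac12$, and that at least $\ell\,16^{-k}/2$ of its prices are at most $\frac1{16}$. The number of such prices is binomial with mean $\ell\,16^{-k}\to\infty$. Hence
$$Q_i(\mathcal A)=Q_0(\mathcal A)\ge1-\tfrac15-\tfrac1{10}-o(1).$$
Under $P_i$, with probability at least $\frac12$, the event $\mathcal A$ occurs and no change is triggered. In that case $v=v_0+\|z_i\|^2/4\ge\frac18$ throughout block $i$, so each price at most $\frac1{16}$ costs at least $\frac1{16}$ in (1). The regret under $P_i$ is therefore at least $\ell\,16^{-k}/64$, and (11) completes the proof. ∎
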